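# Sharp Trace Horizons for Preserving Correct Solutions in Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$-step forward trace corrects the token-level surrogate of RLVR with the next $N-1$ likelihood ratios. Its existing analysis bounds an error in expected reward. We ask instead *which correct responses the policy learns*, and how large $N$ must be for truncation not to change them.

Under exact tabular natural-gradient training with stale rollouts, every horizon converges to reward one. The full trace preserves the base model's distribution over correct responses. A truncated trace adds a hidden penalty that can replace a long derivation by a lucky guess. We determine the worst-case distortion when the next $n$ tokens distinguish successful from failing continuations up to error $e^{-\lambda n}$. For bounded staleness $\tau$, training time $u$ and response length $T$, it is

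$$\Theta\big(\min\{1,\ \tau LNe^{-\lambda N}\}\big),\qquad L=\min\{u,T\},$$

for all $N$ up to a constant fraction of $L$. The distortion falls from nearly one to nearly zero within $O(1)$ tokens of $\lambda^{-1}(\log L+\log\log L)$. For growing staleness, the threshold is $(1+o(1))(\tau+\log L)/\lambda$.

## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) usually makes several updates on each batch of rollouts. The trained policy $\pi$ then differs from the rollout policy $\mu$, and PPO [1] corrects for this only through the current token's ratio $\rho_t=\pi(y_t\mid y_{<t})/\mu(y_t\mid y_{<t})$. Yoon et al. [2] proposed $N$-Step Forward-Trace Policy Optimization (NFPO), which is based on

$$\mathcal L^{(N)}_\mu(\pi)=\mathbb E_\mu\Big[R(y)\sum_{t=1}^T(\rho_t-1)\Gamma^{(N)}_{t+1}\Big],\qquad \Gamma^{(N)}_{t+1}=\prod_{j=t+1}^{\min\{t+N-1,T\}}\rho_j .$$

They bound its bias by $2(T-N)(T-N+1)\delta^2$, where $\delta$ is the largest token-level total variation distance. At their setting $T=8000$, $N=4$, this improves the bound for $N=1$ by less than $0.1\%$. It therefore says little about what a short trace changes.

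A binary verifier also leaves much of the outcome undetermined, since all distributions on correct responses have the same reward. Two horizons may reach perfect accuracy and produce entirely different solutions. This raises the question:

> *How long must the forward trace be to learn the same correct responses as the exact policy gradient?*

The answer depends on how quickly a response reveals whether it will succeed. Truncation charges each prefix for the policy improvement taking place $N-1$ tokens ahead. If the outcome is usually clear by then, little is charged. The difficulty is that training changes the policy, and with it the information those tokens carry. We control this feedback over the whole run, with constants independent of response length.

Our contributions are as follows.

- **A hidden penalty.** We give an exact expression for what truncation does to each response's probability (Lemma 1). The bias studied in [2] is a difference of two averages of this penalty.
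- **A guarantee for the whole run.** We bound the distortion of correct responses, and the accumulated surrogate bias, by a prediction error computed from the base model alone (Theorem 1).
- **A sharp trace horizon.** We prove a matching lower bound (Theorem 2) and locate the transition (Theorem 3). For small staleness, the results also hold with NFPO's published clipping and masking rules.

## 2 Preliminaries

Fix a prompt. A *task* consists of a base policy $\pi_0$ on a finite vocabulary and a verifier $R(y)\in\{0,1\}$. Responses are padded to length $T$, and we consider only prefixes of positive $\pi_0$-probability. Write $V^\pi(s)=\mathbb E_\pi[R\mid s]$ and $\mathcal J(\pi)=V^\pi(\varnothing)$.

A prefix is *dead* if $V^{\pi_0}(s)=0$, *solved* if $V^{\pi_0}(s)=1$, and *open* otherwise. We assume that $\varnothing$ is open. Define

$$(P_\pi f)(s)=\sum_a\pi(a\mid s)f(sa),$$

with $P_\pi f=f$ on complete responses.

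**Training dynamics.** The rollout policy is refreshed every $\tau$ units of time, so at time $v$ it is $\mu_v=\pi_{\tau\lfloor v/\tau\rfloor}$. We call $\tau$ the *staleness*, and each interval between refreshes a *round*.

NFPO stops gradients through the trace. Its unclipped population objective is thus $\sum_s\mu(s)\sum_a\pi(a\mid s)U(sa)$, where the following quantity is held fixed under differentiation:

$$U(y_{\le t})=\mathbb E_\mu\big[R\,\Gamma^{(N)}_{t+1}\mid y_{\le t}\big]=(P_\pi^{N-1}V^\mu)(y_{\le t}).$$

We study tabular natural-gradient flow [3] in the metric $\sum_s\mu(s)\sum_a\dot\pi(a\mid s)^2/\pi(a\mid s)$:

$$\partial_v\log\pi_v(a\mid s)=U_v(sa)-P_{\pi_v}U_v(s),\qquad U_v=P_{\pi_v}^{N-1}V^{\mu_v}. \tag{1}$$

Subtracting a constant reward baseline does not change (1). For $N=1$, a round is exactly one policy mirror descent step of size $\tau$. For $N=T$, the flow is the on-policy natural policy gradient flow, whatever the staleness.

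**The hidden penalty.** Define the local gain, its forecast, and the accumulated forecast by

$$g_v=P_{\pi_v}V^{\mu_v}-V^{\mu_v},\qquad b_v=P_{\pi_v}^{N-1}g_v,\qquad \beta_u(s)=\int_0^u b_v(s)\,dv .$$

**Lemma 1 (Hidden penalty).** *Let $B_u(y)=\sum_{t=1}^{T-N}\beta_u(y_{\le t})$. Then*

$$\pi_u(y)\ \propto\ \pi_0(y)\exp\big(uR(y)-B_u(y)\big). \tag{2}$$

*Moreover,*

$$\mathcal J(\pi_v)-\mathcal J(\mu_v)-\mathcal L^{(N)}_{\mu_v}(\pi_v)=(\mathbb E_{\pi_v}-\mathbb E_{\mu_v})\sum_{t=1}^{T-N}b_v(y_{\le t}). \tag{3}$$

All proofs are in Appendix B. At time $r$ into a round, Taylor expansion gives $g(s)=r\operatorname{Var}_{a\sim\mu(\cdot\mid s)}V^\mu(sa)+O(r^2)$. To first order, a response is therefore penalized for the risky decisions that lie $N-1$ tokens beyond each of its prefixes.

**The filtered model.** For $N=T$ the penalty vanishes, and training follows $\bar\pi_u\propto\pi_0e^{uR}$. On this path, $u$ is the gain in log-odds of success. The distribution over correct responses is always the *filtered model*

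$$\pi^\star=\pi_0(\cdot\mid R=1).$$

We measure distortion by

$$\Delta_u=D_{\rm TV}\big(\pi_u(\cdot\mid R=1),\pi^\star\big).$$

Limiting accuracy cannot detect this distortion.

**Proposition 1 (Every horizon solves the task).** *For every task, $N$ and $\tau$, the policy $\pi_u$ converges as $u\to\infty$. The support of its limit is the set of correct responses.*

## 3 The Necessary and Sufficient Trace Horizon

### 3.1 Theoretical Analysis

Write $\bar V_v=V^{\bar\pi_v}$ and

$$m_v=P_{\bar\pi_v}^{N-1}\min\{\bar V_v,1-\bar V_v\}.$$

Thus $m_v(s)$ is the Bayes error, under $\bar\pi_v$, of predicting the reward from $s$ and the next $N-1$ tokens. Put $A_u(s)=\int_0^um_v(s)\,dv$ when $1\le|s|\le T-N$, and $A_u(s)=0$ otherwise. Define

$$K_u=\max_{s,\ \theta\in\{0,1\}}\mathbb E_{\pi_0}\Big[\sum_{t\ge|s|}A_u(y_{\le t})\,\Big|\,s,\ R=\theta\Big],$$

$$\kappa_u=(e^\tau-1)\max\big\{K_u,\ N\max_sA_u(s)\big\}.$$

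The first maximum is over conditioning events of positive probability. These quantities depend on the base model and not on the trained policies.

**Theorem 1 (Tracking the exact policy gradient).** *For any task and finite $u$ with $\kappa_u\le1/64$:*

1. *$\Delta_u\le8\kappa_u$ and $|\operatorname{logit}\mathcal J(\pi_u)-\operatorname{logit}\mathcal J(\pi_0)-u|\le9\kappa_u$.*
2. *The accumulated surrogate bias satisfies*
$$\int_0^u\big|\mathcal J(\pi_v)-\mathcal J(\mu_v)-\mathcal L^{(N)}_{\mu_v}(\pi_v)\big|\,dv\le20\kappa_u .$$
3. *Up to time $u$, the logarithm of every product of at most $N$ consecutive token ratios has absolute value at most $\tau+26\kappa_u$.*

By Proposition 1, the bound on $\Delta_u$ extends to $u=\infty$.

**Revealing tasks.** At an open prefix $s$, let $q_\theta$ be the law of the next $n$ tokens under $\pi_0(\cdot\mid s,R=\theta)$. Their overlap is

$$\omega_n(s)=\sum_z\min\{q_0(z),q_1(z)\}.$$

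For $\lambda>0$ and $p=e^{-\lambda}$, call a task *$\lambda$-revealing* if

$$\omega_n(s)\le\frac{p^n}{1-p}\qquad\text{for every open }s\text{ and }0\le n\le T-|s|.$$

Two different mechanisms give this property.

- *Compounding errors.* Suppose that at every open prefix, the next token leads to a dead prefix with probability at least $1-p$. The overlap is at most the $q_0$-probability that the prefix is still open after $n$ tokens. This is at most $p^n/(1-V^{\pi_0}(s))\le p^n/(1-p)$.
- *Accumulating evidence.* Suppose that $\pi_0$ mixes two i.i.d. token sources $Q_0,Q_1$, and the last token reveals the source, which is also the reward. Then $\omega_n(s)\le\big(\sum_a\sqrt{Q_0(a)Q_1(a)}\big)^n$. Here no earlier prefix need be dead or solved.

**Lemma 2 (Prediction error on revealing tasks).** *There is a constant $C_\lambda$ such that every $\lambda$-revealing task satisfies*

$$\kappa_u\le C_\lambda(e^\tau-1)\min\{u,T\}\,Ne^{-\lambda N}.$$

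**Exponential rather than quadratic improvement.** On these tasks, once $\kappa_u\le 1/64$, the bound on the accumulated bias decays exponentially in $N$. For fixed training time it does not grow with $T$. The bound of [2], which covers arbitrary policy pairs, remains of order $T^2\delta^2$ for all $N\le T/2$.

### 3.2 Toy Example: A Guess Against a Derivation

Fix $p=e^{-\lambda}$, an integer $D$ with $N<D\le T$, and $\zeta\in(0,1]$. The first token is one of the following:

- a correct direct answer, the *guess*, with probability $\zeta p^D/2$;
- the start of a *derivation*, with probability $p/2$;
- a wrong answer, with the remaining probability.

The derivation has $D-1$ further steps. Each is right with probability $p$ and fatal otherwise. Once the outcome is decided, all tokens are padding.

This task has compounding errors, so it is $\lambda$-revealing. It has two correct responses, and under $\pi^\star$ the odds of the guess against the derivation are $\zeta$.

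**Theorem 2 (Truncation selects the guess).** *Let $3\lambda D+2\tau\le u\le\infty$. Under $\pi_u$, the odds of the guess against the derivation are $\zeta e^M$, where $M\ge0$ does not depend on $\zeta$. For every $\tau>0$,*

$$M\ \ge\ \frac{\tau e^{-2\tau}}{64}(1-p)\,\lambda N\,(D-N)\,e^{-\lambda N}. \tag{4}$$

*If $\tau\ge2$, then also*

$$Me^{4M}\ \ge\ \frac{p(1-p)}{64}\Big(\frac{\lambda(D-2N-1)}{\tau}-1\Big)\min\{1,e^{\tau-\lambda N}\}. \tag{5}$$

*The choice $\zeta=e^{-M/2}$ gives $\Delta_u=\tanh(M/4)$.*

With this choice, training exchanges the probabilities that the filtered model assigns to the two solutions.

**Why an assumption on the task is needed.** Take $\lambda=1/N$, $D=T$ and $u=\infty$. Then (4) gives $M\ge c_\tau(T/N-1)$ for some $c_\tau>0$. Over unrestricted tasks and at fixed staleness, every horizon $N=o(T)$ therefore has worst-case limiting distortion tending to one.

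### 3.3 The Sharp Threshold

Let $\mathcal E$ be the supremum of $\Delta_u$ over $\lambda$-revealing tasks of length $T$. Write $L=\min\{u,T\}$, allowing $u=\infty$.

**Theorem 3 (Sharp trace horizon).** *Fix $\lambda>0$.*

1. *For each $\tau_0>0$ there are $c,C>0$, depending only on $\lambda$ and $\tau_0$, such that for $\tau\le\tau_0$ and $1\le N\le cL$,*
$$c\min\{1,\tau LNe^{-\lambda N}\}\ \le\ \mathcal E\ \le\ C\min\{1,\tau LNe^{-\lambda N}\}.$$
2. *Fix $\tau$, let $L\to\infty$, and put*
$$N^\star=\frac{\log L+\log\log L}{\lambda}.$$
*Then $\mathcal E\to0$ if $N-N^\star\to+\infty$, and $\mathcal E\to1$ if $N-N^\star\to-\infty$.*
3. *Fix $\epsilon\in(0,1)$ and let $L\to\infty$ with $2\le\tau=o(L)$. Then $\mathcal E\to0$ if $\lambda N\ge(1+\epsilon)(\tau+\log L)$, and $\mathcal E\to1$ if $\lambda N\le(1-\epsilon)(\tau+\log L)$.*

**Dependence on difficulty.** On the exact path, raising accuracy from $J_0$ to $1-\varepsilon$ takes time at most $\log(1/(J_0\varepsilon))$. For fixed $\lambda$, $\tau$ and distortion tolerance, a horizon of order $\log\log(1/(J_0\varepsilon))$ therefore suffices, however long the responses are. Training forever requires only a horizon of order $\log T$.

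**Trace length against staleness.** Part 3 gives an exchange rate. To leading order, each additional token of the trace compensates for $\lambda$ additional units of staleness.

### 3.4 Practical Implementation

NFPO clips the trace to $[0.8,1.4]$, clips the ratios inside it to $[1/3,3]$, and masks updates at total variation threshold $0.2$ [2]. All three rules are inactive when products of at most $N$ consecutive ratios lie in $[e^{-0.2},e^{0.2}]$.

Suppose $\tau\le0.1$. Theorem 1 ensures this condition when $\kappa_u\le1/260$. It also holds throughout the example of Section 3.2, by Step 4 of Appendix B.5. In both cases the clipped, masked flow coincides with (1). Hence, for $\tau\le0.1$ and finite $u$, parts 1 and 2 of Theorem 3 hold for that flow too, with adjusted constants.

## 4 Conclusion

Truncating the forward trace changes which correct responses are learned, even though every horizon reaches perfect reward. On revealing tasks we determined the worst-case size of this effect up to constants, and the horizon that removes it up to $O(1)$ tokens.

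The analysis isolates staleness by using tabular policies, population gradients and continuous time. It does not cover sampling noise, finite optimizer steps or shared parameters. In particular, for large $L$ the lower-bound task has a very small initial success probability, so estimating its gradient would be expensive. The revealing condition must hold at every open prefix, and we have not measured it in language models.

## References

[1] J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[2] D. Yoon, H. Kang, J. Lee, B. Kim, G. Shin, S. Park, M. Oh. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.

[3] S. Kakade. A natural policy gradient. NeurIPS, 2001.

[4] P. Qi et al. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

[5] Y. Li et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

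[6] Qwen Pilot Team. FIPO: Eliciting deep reasoning with Future-KL influenced policy optimization. arXiv:2603.19835, 2026.

[7] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[8] M. Dymetman. Binary rewards and reinforcement learning: Fundamental challenges. arXiv:2605.02375, 2026.

[9] Diversity-preserving RLVR via information projection. arXiv:2612.38168, 2026.

[10] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Multiple-step greedy policies in online and approximate reinforcement learning. NeurIPS, 2018.

[11] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics, 2023.

[12] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[13] R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and Its Applications, 1959.

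## A Related Works

**Surrogate objectives in RLVR.** The surrogate and algorithm studied here are due to Yoon et al. [2]. Qi et al. [4] and Li et al. [5] give sharper error bounds for the local surrogate. Those bounds concern the reward of one update, so they do not distinguish policies that use different correct responses. FIPO [6] uses discounted future ratios and reports longer reasoning. This is consistent with the direction of Theorem 2, although our theorem does not cover that algorithm.

**Implicit bias.** Müller and Cayci [7] identify the limit of the exact natural policy gradient flow as a generalized maximum-entropy optimal policy. Dymetman [8] discusses the filtered model as the limit of KL-regularized RLVR. The behavior of our endpoint $N=T$ is thus known. The paper [9] shows that Euclidean softmax gradient flow sharpens the distribution over correct answers, which is a separate source of distortion. To our knowledge, neither the effect of a stale truncated trace nor the horizon needed to remove it has been determined before.

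**Truncated corrections.** Efroni et al. [10] study improvement under multi-step greedy updates. The closest precedent for a logarithmic window is Hu and Wager's partial-history importance weighting [11]. They evaluate a fixed policy under a mixing assumption. Here the policy changes, the reward is terminal, and no forgetting of the past is assumed.

**Proof techniques.** The telescoping in Lemma 1 is the one familiar from potential-based shaping [12]. Step 1 of Appendix B.3 is a discrete form of Khasminskii's lemma [13], which we prove for completeness.

## B Detailed Proofs

Within a round, (1) is a smooth differential equation with $|\partial_v\log\pi_v(a\mid s)|\le1$. It therefore has a unique global solution, whose support is unchanged at finite times. We write $v_0$ for the start of the round containing $v$, and $r=v-v_0$. Both $g_v$ and $b_v$ vanish at dead and solved prefixes.

### B.1 Proof of Lemma 1

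We have $P_{\pi_v}U_v-U_v=b_v$, and $b_v(s)=0$ when $|s|>T-N$. Summing (1) along a response gives

$$\partial_v\log\pi_v(y)=R(y)-P_{\pi_v}U_v(\varnothing)-\sum_{t=1}^{T-N}b_v(y_{\le t}). \tag{6}$$

The middle term does not depend on $y$, so integration proves (2).

Conditioning on successive prefixes gives

$$\mathcal L^{(N)}_{\mu_v}(\pi_v)=\mathbb E_{\mu_v}\sum_{t=1}^T\big[P_{\pi_v}U_v(y_{<t})-U_v(y_{\le t})\big]=-\mathbb E_{\mu_v}[\partial_v\log\pi_v(y)].$$

Also $\mathbb E_{\pi_v}[\partial_v\log\pi_v(y)]=0$. Substituting (6) into these two identities proves (3). ∎

### B.2 Proof of Proposition 1

Call a prefix *live* if it is not dead. We show, by induction from the leaves, that every live $s$ has two properties. First, $1-V^{\pi_v}(s)=O(e^{-v})$. Second, if $s$ is not a leaf, its next-token law converges to a law whose support is its live children. Constants may depend on the task and $\tau$.

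The claim is immediate at live leaves. Suppose it holds below $s$. A dead child has $U_v(sa)=0$. For a live child,

$$1-U_v(sa)\le\big(1-V^{\pi_v}(sa)\big)+\max_{s'}\big(1-V^{\mu_v}(s')\big)=O(e^{-v}),$$

where $s'$ ranges over the live prefixes in the subtree of $sa$. The first term bounds the probability of reaching a dead prefix. By (1),

$$\pi_u(a\mid s)\propto\pi_0(a\mid s)\exp\Big(-\int_0^u(1-U_v(sa))\,dv\Big).$$

The weights of live children converge to positive limits, and those of dead children are $O(e^{-u})$. Both properties follow at $s$. ∎

### B.3 Proof of Theorem 1

Set

$$\eta=4\kappa_u\le\tfrac1{16},\qquad\Lambda=\frac1{1-\eta},\qquad\alpha(s)=4(e^\tau-1)A_u(s),\qquad X_t=\sum_{j\ge t}\alpha(y_{\le j}).$$

Write $\mathbb E_\theta$ for expectation under $\pi_0(\cdot\mid R=\theta)$. By the definition of $\kappa_u$,

$$\mathbb E_\theta[X_{|s|}\mid s]\le\eta,\qquad N\max_s\alpha(s)\le\eta. \tag{7}$$

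We will prove that every prefix with $1\le|s|\le T-N$ satisfies

$$\int_0^u|b_v(s)|\,dv\le\alpha(s). \tag{8}$$

**Step 1: Exponential moments.** For $k\in\{1,2\}$, telescoping and convexity give

$$e^{kX_t}-1=\sum_{j\ge t}\big(e^{kX_j}-e^{kX_{j+1}}\big)\le k\sum_{j\ge t}\alpha(y_{\le j})e^{kX_j}.$$

Let $G=\max_s\mathbb E_\theta[e^{kX_{|s|}}\mid s]$, which is finite. Condition the $j$th summand on $y_{\le j}$ and apply (7). This yields $G\le1+k\eta G$, so

$$\mathbb E_\theta[e^{kX_{|s|}}\mid s]\le\frac1{1-k\eta}. \tag{9}$$

**Step 2: Comparison with the exact path.** We prove (8) by induction from the leaves. Fix $s$ and assume (8) at its strict descendants of length at most $T-N$. Let $s'$ be $s$ or any descendant, let $v\le u$, and put

$$B_v^{s'}(y)=\sum_{|s'|<t\le T-N}\beta_v(y_{\le t}).$$

Then $|B_v^{s'}|\le X_{|s'|}$ on completions of $s'$. By (7), (9) and $e^{-x}\ge1-x$,

$$\Lambda^{-1}\le\mathbb E_\theta[e^{-B_v^{s'}}\mid s']\le\Lambda. \tag{10}$$

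Let $z$ be an extension of $s'$ by at most $N$ tokens, possibly none. Conditioning (2) on $s'$ gives, for events of positive probability,

$$\frac{\pi_v(z,R=\theta\mid s')}{\bar\pi_v(z,R=\theta\mid s')}=\exp\Big(-\sum_{i=1}^{|z|}\beta_v(s'z_{\le i})\Big)\frac{\mathbb E_\theta[e^{-B_v^{s'z}}\mid s'z]}{\mathbb E_{\bar\pi_v}[e^{-B_v^{s'}}\mid s']}\ \in[\Lambda^{-3},\Lambda^3]. \tag{11}$$

The exponential factor lies in $[e^{-\eta},e^\eta]\subseteq[\Lambda^{-1},\Lambda]$ by (7). The numerator is covered by (10). The denominator is a mixture of the expectations in (10), because tilting by $e^{vR}$ preserves the laws conditional on $R$.

**Step 3: Closing the induction.** Abbreviate $\pi=\pi_v$ and $\mu=\mu_v$. Let $(f,\bar f)$ be either $(V^\mu,\bar V_v)$ or $(1-V^\mu,1-\bar V_v)$.

Apply (11) at time $v_0$ with $z$ empty. Conditional probabilities under $\bar\pi_{v_0}$ and $\bar\pi_v$ differ by a factor of at most $e^\tau$. Hence $f\le e^\tau\Lambda^3\bar f$ throughout the subtree of $s$.

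Token ratios lie in $[e^{-\tau},e^\tau]$, so

$$|\pi(a\mid s')-\mu(a\mid s')|\le(1-e^{-\tau})\big(\pi(a\mid s')+\mu(a\mid s')\big).$$

Use $P_\mu f=f$, $P_{\bar\pi_v}\bar f=\bar f$, and (11) for one token. On this subtree we obtain

$$|g_v|=|(P_\pi-P_\mu)f|\le(1-e^{-\tau})(P_\pi f+f)\le2(e^\tau-1)\Lambda^6\bar f .$$

This holds for both choices of $\bar f$. Applying (11) once more, for $N-1$ tokens, gives

$$|b_v(s)|\le2(e^\tau-1)\Lambda^9m_v(s).$$

Since $\Lambda^9\le(16/15)^9<2$, integration proves (8). Thus (10) and (11) hold on the entire tree.

**Step 4: Conclusions.** Write $X=X_0$. By (10), the density of $\pi_u(\cdot\mid R=1)$ relative to $\pi^\star$ is at least $(1-\eta)e^{-X}$. Therefore

$$\Delta_u\le\mathbb E_1\big[1-(1-\eta)e^{-X}\big]\le1-(1-\eta)^2\le8\kappa_u.$$

The error in the log-odds is $\log\mathbb E_1e^{-B_u}-\log\mathbb E_0e^{-B_u}$. Its absolute value is at most $2\log\Lambda\le9\kappa_u$. This proves part 1.

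For $v\le u$, both $\pi_v(y)$ and $\mu_v(y)$ are at most $\Lambda e^{X(y)}\sum_\theta\pi_0(y\mid R=\theta)$. By (3) and (8), the integral in part 2 is at most

$$2\Lambda\sum_\theta\mathbb E_\theta[Xe^X]\le\frac{4\Lambda\eta}{1-2\eta}\le20\kappa_u.$$

Here we used $xe^x\le(e^{2x}-1)/2$ for $x\ge0$, and (9).

Finally, a product of consecutive ratios has the form $\pi_v(z\mid s)/\mu_v(z\mid s)$. Applying (11) at $v$ and $v_0$ bounds its absolute logarithm by $\tau+6\log\Lambda\le\tau+26\kappa_u$. ∎

### B.4 Proof of Lemma 2

For open $s$, let $\ell(s)=\operatorname{logit}V^{\pi_0}(s)$. Put

$$\omega=\min\Big\{1,\frac{p^{N-1}}{1-p}\Big\},\qquad\phi(x)=\min\{e^{-|x|},\omega\},\qquad\Phi=\int_{\mathbb R}\phi=2\omega\log\frac e\omega.$$

Then $\Phi\le2(1+\lambda N)p^{N-1}/(1-p)$.

**Step 1: One prefix.** Let $|s|\le T-N$ and $w=\bar V_v(s)$. If $s$ is open, then $\operatorname{logit}w=\ell(s)+v$. With $q_\theta$ taken over $N-1$ tokens,

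$$m_v(s)=\sum_z\min\{wq_1(z),(1-w)q_0(z)\}\le\min\{w,1-w,\omega\}\le\phi(\ell(s)+v).$$

If $s$ is not open, then $m_v(s)=0$. It follows that

$$K_u\le T\Phi,\qquad N\max_sA_u(s)\le\min\{T\Phi,\ uN\omega\}. \tag{12}$$

**Step 2: Time spent at one level of log-odds.** Fix an interval $I$ of length one, and generate a response from $\pi_0(\cdot\mid s,R=\theta)$. Suppose $s'$ is its first open prefix, at or after $s$, with $\ell(s')\in I$.

For any open extension $s'z$ with $|z|=n$, Bayes' rule gives

$$\ell(s'z)-\ell(s')=\log\frac{q_1(z)}{q_0(z)},$$

where the $q_\theta$ are now taken at $s'$. If $\ell(s'z)\in I$, then $q_\theta(z)\le e\min\{q_0(z),q_1(z)\}$. The probability of being in $I$ after $n$ more tokens is therefore at most $e\,\omega_n(s')$. Summing over $n\ge0$, the expected number of visits to $I$ is at most $e/(1-p)^2$.

**Step 3: Summing over levels.** We have

$$\sum_{k\in\mathbb Z}\sup_{[k,k+1]}\phi\le\Phi+2\omega\le2\Phi.$$

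Apply Step 2 to the intervals $[k-v,k+1-v]$, and integrate over $v\in[0,u]$. This gives

$$K_u\le\frac{2e\,u\,\Phi}{(1-p)^2}.$$

Together with (12), this proves the lemma. ∎

### B.5 Proof of Theorem 2

Let $c_t$ be the derivation's prefix of length $t$. Every nonempty prefix of the guess is solved, so the guess has zero penalty. By (2), its odds against the derivation are $\zeta e^M$, where

$$M=\sum_{i=1}^{D-N}\beta_u(c_i).$$

Terms with $i>D-N$ vanish, because all their $(N-1)$-token extensions are dead or solved. The dynamics below $c_1$ do not involve the first-token probabilities, so $M$ does not depend on $\zeta$. Step 1 shows that $M$ is nonnegative and nondecreasing in $u$, and Proposition 1 shows that its limit is finite. It suffices to treat finite $u$.

**Step 1: A lower bound on the penalty rate.** For $2\le j\le D$, let $p_j=\pi_v(c_j\mid c_{j-1})$, and let $p_j^\mu$ be its value at $v_0$. Put

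$$W_i=\prod_{l=i+1}^Dp_l,\qquad V_i=\prod_{l=i+1}^Dp_l^\mu .$$

Equation (1) gives $\partial_v\operatorname{logit}p_j=U_v(c_j)\ge0$. Thus every $p_j$ is nondecreasing, and so $U_v(c_j)\ge V_j$. For $1\le i\le D-N$ and $j=i+N$,

$$b_v(c_i)=p_{i+1}\cdots p_{j-1}\,(p_j-p_j^\mu)V_j\ge0. \tag{13}$$

Define

$$x_j(v)=\frac{1-p_j}{(1-p)\,p_j\cdots p_D}.$$

This is nonincreasing in $v$. The quantity $(1-p)x_j$ is the odds of erring first at step $j$ against completing the derivation. Hence (2) gives

$$x_j(v)=\exp\Big(\lambda(D-j+1)-v+\sum_{k\ge j}\beta_v(c_k)\Big). \tag{14}$$

In particular, $\partial_v\log x_j\ge-1$ and $x_{j+1}\le p\,x_j$. By telescoping,

$$\frac1{W_i}=1+(1-p)\sum_{l>i}x_l(v)\le1+x_{i+1}(v).$$

The same inequality at time $v_0$ shows that

$$V_j\ge V_{j-1}\ge\nu:=\frac1{1+x_j(v_0)}.$$

Let $I_j=\int_{v_0}^vU_{v'}(c_j)\,dv'\ge r\nu$. The odds of step $j$ have grown by the factor $e^{I_j}$, so

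$$p_j-p_j^\mu=p_j(1-p_j^\mu)(1-e^{-I_j}).$$

Also $1-p_j^\mu=(1-p)x_j(v_0)V_{j-1}$ and $p_{i+1}\cdots p_j\ge W_i$. Substitution into (13) yields

$$b_v(c_i)\ \ge\ (1-p)\,\frac{x_j(v_0)}{1+x_{i+1}(v)}\,\nu^2\,(1-e^{-r\nu}). \tag{15}$$

**Step 2: Proof of (4).** The right side of (4) is at most $\lambda D$, so assume $M<\lambda D$. Fix $i\le D-N$ and $j=i+N$. By (14), $x_j(0)>1$ and $x_j(v)\le e^{2\lambda D-v}$ for $v\le u$.

Consider the first round that starts with $x_j\le1$. It starts by time $2\lambda D+\tau$, with $x_j\ge e^{-\tau}$. Take $\lceil\lambda N/\tau\rceil$ consecutive rounds beginning there. They finish by time $3\lambda D+2\tau\le u$, and each satisfies

$$e^{-\tau}p^N\le x_j(v_0)\le1.$$

Put $S_i=\sum_{k=i+1}^{j-1}\beta_u(c_k)$. By (14), $x_{i+1}(v)\le p^{-(N-1)}e^{S_i}x_j(v_0)$. During these rounds we therefore have

$$\frac{x_j(v_0)}{1+x_{i+1}(v)}\ge\frac12p^Ne^{-\tau-S_i},\qquad\nu^2(1-e^{-r\nu})\ge\frac r8e^{-\tau/2}.$$

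The integral of $r$ over these rounds is at least $\lambda N\tau/2$. Integrating (15) gives

$$\beta_u(c_i)\ge\gamma e^{-S_i},\qquad\gamma=\frac{\tau e^{-2\tau}}{32}(1-p)\lambda Np^N.$$

Let $\bar\beta=M/(D-N)$. Each $\beta_u(c_k)$ appears in fewer than $N$ of the sums $S_i$. Averaging over $i$ and applying Jensen's inequality gives

$$\bar\beta\ge\gamma e^{-N\bar\beta}.$$

Since $1-p\le\lambda$, we have $N\gamma\le(\lambda N)^2e^{-\lambda N}/32<1/2$. If $\bar\beta<\gamma/2$, the last display would give $\bar\beta\ge\gamma e^{-1/4}>\gamma/2$, a contradiction. Hence $\bar\beta\ge\gamma/2$, which is (4).

**Step 3: Proof of (5).** Let $d=\min\{0,\tau-\lambda N\}$. Consider any round with

$$\lambda(N+1)\le v_0\le\lambda(D-N).$$

There are at least $\lambda(D-2N-1)/\tau-1$ such rounds, and all finish by time $u$.

For such a round, set $n=\lfloor(v_0+d)/\lambda\rfloor$, so that $1\le n\le D-N$. Take $j=D-n+1$ and $i=j-N$. The sum in (14) lies in $[0,M]$, and $\lambda n-v_0\in(d-\lambda,d]$. Thus

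$$pe^d\le x_j(v_0)\le e^M,\qquad x_{i+1}(v)\le e^{M+\tau-r}.$$

For $r\in[\tau-1,\tau]$ we have $r\ge1$, and so

$$1+x_{i+1}(v)\le4e^M,\qquad\nu\ge\tfrac12e^{-M},\qquad1-e^{-r\nu}\ge\tfrac\nu2.$$

By (15), this round contributes at least $p(1-p)e^{d-4M}/64$ to $M$. Summing over rounds proves (5).

**Step 4: Distortion and size of the ratios.** With $\zeta=e^{-M/2}$, the guess has probability $\zeta/(1+\zeta)$ under $\pi^\star$. Under $\pi_u(\cdot\mid R=1)$ it has probability $1/(1+\zeta)$. The difference is $\tanh(M/4)$.

For Section 3.4, sum (1) along the derivation below $c_1$:

$$0\le\partial_v\log W_1=1-U_v(c_1)-\sum_ib_v(c_i).$$

Hence $\sum_ib_v(c_i)\le1$. Within a round, the exponent in (2) therefore changes by an amount in $[-\tau,\tau]$ for every response. Every product of consecutive token ratios then lies in $[e^{-2\tau},e^{2\tau}]$. ∎

### B.6 Proof of Theorem 3

Theorem 1 and Lemma 2 give

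$$\mathcal E\le64\,C_\lambda(e^\tau-1)LNe^{-\lambda N}. \tag{16}$$

Indeed, $\Delta_u\le8\kappa_u$ when $\kappa_u\le1/64$, and $\Delta_u\le1<64\kappa_u$ otherwise.

For the lower bounds, use Theorem 2 with

$$D=\min\Big\{T,\Big\lfloor\frac{u-2\tau}{3\lambda}\Big\rfloor\Big\}.$$

Whenever $L/(1+\tau)$ exceeds a constant depending on $\lambda$, we have $D\ge c_\lambda L$ for some $c_\lambda>0$.

**Part 1.** For sufficiently small $c$, the condition $1\le N\le cL$ forces $D\ge c_\lambda L$ and $N\le D/2$. The lower bound follows from (4) and $\mathcal E\ge\tanh(M/4)$. The upper bound is (16), together with $\mathcal E\le1$.

**Part 2.** Write $N=N^\star+k$. Then

$$LNe^{-\lambda N}=\frac N{\log L}e^{-\lambda k}.$$

This tends to zero when $k\to+\infty$, so (16) applies.

It tends to infinity when $k\to-\infty$. Indeed, it is at least $e^{-\lambda k}/(2\lambda)$ if $\lambda N\ge\frac12\log L$, and at least $\sqrt L$ otherwise. In this regime $N=o(L)$, so (4) gives $M\to\infty$ and $\mathcal E\to1$.

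**Part 3.** If $\lambda N\ge(1+\epsilon)(\tau+\log L)$, then (16) is at most $64C_\lambda Ne^{-\epsilon\lambda N/(1+\epsilon)}$, which tends to zero.

If $\lambda N\le(1-\epsilon)(\tau+\log L)$, then $N=o(L)$. For large $L$, the right side of (5) is at least a positive constant times

$$\frac L\tau\min\{1,e^{\epsilon\tau}L^{\epsilon-1}\}\ \ge\ \min\Big\{\frac L\tau,\ \epsilon L^\epsilon\Big\},$$

which tends to infinity. Hence $M\to\infty$ and $\mathcal E\to1$. ∎
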